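# Extremal Classes of Sets for Random Shattering

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $r_k^k$ be the probability that a (suitably measurable) class of sets shatters $k$ independent points, and let $T_n$ be the size of the largest shattered subset of an $n$-sample. Talagrand showed that the decay of $(r_k)$ governs the growth of $T_n$. We determine, to first order, how large $ET_n$ can be when the generating function of the shattering probabilities is bounded at finitely many points. The extremal classes are built from trees of independent sets, and the matching upper bound comes from a martingale inequality. When $r_k$ decays like a power of $k$, we find the best constant in the bound for $ET_n$, and a class that attains it.

## 1. Introduction

Let $\mathscr C$ be a class of measurable subsets of a probability space $(\Omega,\Sigma,P)$. Write $V_k$ for the set of $k$-tuples of distinct points shattered by $\mathscr C$, and $r_k=P^k(V_k)^{1/k}$. Let $T_n$ be the largest size of a shattered subset of an independent sample $x_1,\dots,x_n$. Under a measurability condition, Talagrand [11, Theorem 2] proved in particular that for $\beta>0$,
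$$r_k=o(k^{-\beta})\iff T_n=o(n^{1/(1+\beta)})\ \text{ in probability.}$$
For $\beta=1$, these conditions single out the Donsker classes among countable pregaussian classes.

There are two extremal problems behind this equivalence. One asks how small $T_n$ can be for given shattering probabilities. Talagrand treats it by a rearrangement, which makes the sets $V_k$ monotone. (See [6] for an exact result on graphs obtained by the same kind of shifting.) The other asks how large $T_n$ can be. This is a covering problem of Turán type, and in [11] it is handled by a union bound. Our purpose is to find how far that bound can be improved.

A familiar case shows what is at stake. If $V_k$ consists of the $k$-point chains of the unit square, then $P^k(V_k)=1/k!$, and $T_n$ is the length of the longest increasing subsequence of a random permutation. The union bound gives $\limsup ET_n/\sqrt n\le e$, as in Hammersley [5]. Kingman [7] used the fact that a long chain contains many shorter ones, and lowered $e$ to about $2.49$. His argument applies to every class with the same $r_k$, and it is the best general bound that we know of. For chains the true value is $2$ [8, 12]. We shall show that the best constant valid for all classes with $r_k\sim e/k$ is
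$$\exp\Big(\frac12\int_0^\infty\frac{t\tanh(t/2)}{e^t-1-t}\,dt\Big)\approx2.42 .$$

This follows from a comparison theorem (Theorem 2) that needs no regularity of $(r_k)$, and from a construction showing that the comparison is asymptotically exact (Theorem 3). Park and Pham [9] have shown that suprema such as $T_n$ are captured, up to a universal factor, by a union bound over a suitably chosen family. Here the counts are prescribed, and no factor is lost.

Several of our tools come from other subjects. The trees of Sect. 5 are successive refinement codes, as in [10]. Identity (5) is a form of the sum identity of Csiszár and Körner [2], with the conditioning used by Gelfand and Pinsker [4]. The adapted process of Sect. 4 is in the spirit of the threat-based trading rules of [3]. The main new point is that a certain change of variables makes the resulting martingale problem convex.

## 2. Notations and Results

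Following [11], call a sequence of sets $V_k\subset\Omega^k$ *compatible* if each $V_k$ is measurable and symmetric, and every subtuple of length $l$ of an element of $V_k$ lies in $V_l$. Then $T_n$ is the largest $k$ such that a subtuple of $(x_1,\dots,x_n)$ lies in $V_k$. The tuples shattered by a class form a compatible sequence as soon as the sets $V_k$ are measurable, for instance under condition (M) of [11]. All the classes that we construct satisfy that condition. Put
$$Z(s)=1+\sum_{k\ge1}P^k(V_k)\frac{s^k}{k!}.$$

For $c,m\ge0$, let $D(c,m)=c\ln(c/m)-c+m$, where $D(0,m)=m$ and $D(c,0)=\infty$ for $c>0$. Let $\psi(x)=D(x,1)$. We have
$$D(c,m)=\sup_{\rho>0}\,\{c\ln\rho+m(1-\rho)\},\tag{1}$$
so $D$ is nonnegative, lower semicontinuous, positively homogeneous and subadditive.

**Definition 1.** A *cascade* of length $J$ consists of numbers $m_1\ge\dots\ge m_J\ge0$ and $c_1\ge\dots\ge c_J\ge0$. Its *rates* are
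$$R_j=D(c_j,m_j)+\sum_{i<j}D(\gamma_i,\mu_i),$$
where $\gamma_i=c_i-c_{i+1}$, $\mu_i=m_i-m_{i+1}$ and $c_{J+1}=m_{J+1}=0$.

One should picture $J$ nested sets. The $j$-th is expected to receive $m_j$ sample points, and receives $c_j$. The rate $R_j$ is the large deviation cost of the first $j$ of these events.

**Theorem 2.** *Let $(V_k)$ be compatible, $n\ge1$ and $0<\lambda_1<\dots<\lambda_J$. There is a cascade of length $J$ such that*
$$c_J=\Big(1-\frac1{2\sqrt n}\Big)ET_n,\qquad R_j+\lambda_jm_j\le\ln Z(\lambda_jn)\quad(j\le J).$$

**Theorem 3.** *Consider a cascade with finite rates and $c_J>0$. Let $a_n\to\infty$ with $a_n/n\to0$. There are classes $\mathscr C_n$ such that, with $T_n$ and $Z$ computed for $\mathscr C_n$,*
$$ET_n\ge(c_J-o(1))\,a_n,\qquad \ln Z(\lambda n)\le(R_j+\lambda m_j+o(1))\,a_n$$
*for each $j\le J$ and each fixed $\lambda>0$.*

Thus, for such $(a_n)$, consider the constraints $\ln Z(\lambda_jn)\le(z_j+o(1))a_n$, $j\le J$. The largest value of $\limsup ET_n/a_n$ that they allow, the class being permitted to depend on $n$, is the value of the finite convex program
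$$\max\{c_J:\ R_j+\lambda_jm_j\le z_j\ \text{ for all } j\le J\}.$$
For $J=1$ this value is $z_1/\ln(1+\lambda_1)$, which is Kingman's bound in generating function form. That bound is therefore exact when only one value of $Z$ is known. The gain comes from the interaction of different scales.

Now let $\beta>0$ and $\theta=1/(1+\beta)$. The function $\chi(t)=1/t-1/(e^t-1)$ decreases from $1/2$ to $0$ on $(0,\infty)$. Let $t_\beta$ be the root of $\chi(t)=\theta$ if $\beta>1$, and let $t_\beta=0$ if $\beta\le1$. Define
$$f(t)=\frac{\beta t(e^t-1)}{(e^t+\beta)(e^t-1-t)},\qquad \Lambda_\beta=\exp\Big(t_\beta+\int_{t_\beta}^\infty f(t)\,dt\Big).\tag{2}$$

**Theorem 4.** *Let $\beta,r>0$.*

(i) *If a compatible sequence satisfies $\limsup_k(k/e)^\beta r_k\le r$, then*
$$\limsup_n\,n^{-\theta}ET_n\le(\Lambda_\beta r)^\theta .$$

(ii) *There is a class of sets with $r_k\sim r(e/k)^\beta$ and $ET_n\sim(\Lambda_\beta rn)^\theta$.*

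Numerical integration gives $\Lambda_1\approx5.87$. At the exponent of the central limit theorem, the optimal inequality is therefore
$$\limsup_n\frac{ET_n}{\sqrt n}\le\Big(\frac{\Lambda_1}{e}\limsup_k kr_k\Big)^{1/2}.\tag{3}$$
We make no claim about the best constants for the number of traces, or for the rate in the law of large numbers.

**Corollary 5.** *Let $\Pi$ be a set of permutations closed under taking patterns, with at most $(s+o(1))^k$ members of length $k$, where $0<s<\infty$. In a uniform random permutation of length $n$, the longest subsequence whose pattern lies in $\Pi$ has expected length at most $(1+o(1))\sqrt{\Lambda_1sn}$.*

To see this, let $V_k$ consist of the $k$-tuples of points of the unit square whose pattern is in $\Pi$. Then $r_k\le(s+o(1))e/k$, and Theorem 4(i) applies. These lengths were studied by Albert [1], who noted an apparent connection with $2\sqrt{sn}$. By Theorem 4(ii), compatibility and the asymptotics of $r_k$ alone cannot give any constant below $\sqrt{\Lambda_1}$.

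Sections 3 and 4 contain the proof of Theorem 2, and Sect. 5 that of Theorem 3. The two parts of Theorem 4 occupy Sects. 6 and 7.

## 3. An Entropy Inequality

Let $F$ be a nonempty hereditary family of subsets of $\{1,\dots,N\}$. Let $X$ be a random set containing each point independently with probability $p\in(0,1)$. Let $\sigma=\sigma(X)$ be a largest member of $F$ contained in $X$, chosen by a fixed rule. We bound the size of $F$ from below by the entropy of random subsets of $\sigma$.

**Lemma 6.** *Let $0<v_1\le\dots\le v_J\le1$. For each $i\le N$ there are martingales $(A^i_j)_{j\le J}$ and $(B^i_j)_{j\le J}$, for a common filtration of finite algebras, with $0\le B_j^i\le A_j^i$ and $pEB^i_J=\Pr(i\in\sigma)$, such that for all $j$ and all $\lambda>0$,*
$$\ln\sum_{I\in F}(\lambda p)^{|I|}\ge p\sum_{i\le N}E\Big[\psi(A^i_j)+v_jB^i_j\ln\frac{e\lambda}{v_jB^i_j}\Big]-Np^2.\tag{4}$$

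*Proof.* Let $\xi_1,\dots,\xi_N$ be uniform on $[0,1]$, independent of each other and of $X$. Put $\sigma_j=\{i\in\sigma:\xi_i\le v_j\}$, which belongs to $F$. Define
$$U^i_j=\big(\sigma_j\cap[1,i),\ X\cap(i,N]\big),$$
$$pA_j^i=\Pr(i\in X\mid U_j^i),\qquad pB_j^i=\Pr(i\in\sigma\mid U^i_j).$$
Given $X$ and $\sigma_j\cap[1,i)$, the variables $\xi_l$ for $l\in\sigma_j\cap[1,i)$ are independent and uniform on $[0,v_j]$. Hence $(U_1^i,\dots,U^i_{j-1})$ is conditionally independent of $X$ given $U_j^i$. Since $\sigma$ is a function of $X$, both sequences are martingales for the filtration generated by $U^i_1,U^i_2,\dots$. Clearly $B^i_j\le A^i_j$ and $EA^i_j=1$.

Fix $j$ and drop it from $A,B,v$. Let $H$ denote Shannon entropy and $h$ the binary entropy function. By the chain rule,
$$H\big(\sigma_j\cap[1,i],\,X\cap(i,N]\big)-H\big(\sigma_j\cap[1,i),\,X\cap[i,N]\big)=Eh(pvB^i)-Eh(pA^i).$$
The left side telescopes, and $H(X)=Nh(p)$. Thus
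$$H(\sigma_j)=\sum_i\big[h(p)-Eh(pA^i)+Eh(pvB^i)\big].\tag{5}$$
Write $h(q)=q\ln(e/q)-\psi(1-q)$. The function $q\mapsto\psi(1-q)$ increases on $[0,1]$ and is at most $q^2$. Since $vB^i\le A^i$ and $EA^i=1$, the $i$-th term of (5) is at least
$$pE\Big[\psi(A^i)+vB^i\ln\frac e{pvB^i}\Big]-p^2.$$
By Jensen's inequality, the left side of (4) is at least $H(\sigma_j)+E|\sigma_j|\ln(\lambda p)$. As $E|\sigma_j|=pv\sum_iEB^i$, this gives (4). ∎

## 4. Extremal Cascades

Fix $0<\lambda_1<\dots<\lambda_J$ and weights $\nu_1,\dots,\nu_J>0$. Let
$$K=\min\Big\{\sum_j\nu_j(R_j+\lambda_jm_j):\ \text{cascades with }c_J=1\Big\}.\tag{6}$$
By (1), a bound on $R_1+\lambda_1m_1$ bounds both $m_1$ and $c_1$. So the minimum is attained. A minimizer has $m_J>0$, and hence $K>0$.

**Proposition 7.** *There are $0<v_1\le\dots\le v_J\le1$ such that any two martingales $0\le B_j\le A_j$, for a common filtration of finite algebras, satisfy*
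$$\sum_j\nu_jE\Big[\psi(A_j)+v_jB_j\ln\frac{e\lambda_j}{v_jB_j}\Big]\ge K\,EB_J.$$

The difficulty is that the left side is concave in $B_j$, so tangent lines do not bound it from below. We first introduce variables in which the problem becomes convex.

*Proof. Step 1.* Let $\tau_j=\sum_{i>j}\nu_i$ for $0\le j\le J$, and $\delta_j=\nu_j/\tau_j$ for $1\le j<J$. Put
$$g_j(x)=\int_0^x(e^y-e^{-\delta_jy})\,dy\quad(j<J),\qquad g_J(x)=e^x-1.$$
Each $g_j$ is an increasing bijection of $[0,\infty)$. It is log-concave, being the primitive of a log-concave function.

For $\ell\in[0,\infty)^J$, set $\alpha_0=1$, $\alpha_J=0$, and
$$\alpha_j=\alpha_{j-1}e^{-\delta_j\ell_j}\ \ (j<J),\qquad\rho_j=\alpha_{j-1}e^{\ell_j},\qquad\kappa_j=\alpha_{j-1}g_j(\ell_j).\tag{7}$$
These quantities depend only on $\ell_1,\dots,\ell_j$, and $\ln\kappa_j$ is a concave function of $\ell\in(0,\infty)^J$. From the definitions,
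$$\nu_j\kappa_j=\nu_j\rho_j+\tau_j\alpha_j-\tau_{j-1}\alpha_{j-1}.\tag{8}$$
Also $\nu_j\ln\rho_j=\tau_{j-1}\ln\alpha_{j-1}-\tau_j\ln\alpha_j$ for $j<J$. Summation gives, for every $\ell$,
$$\sum_j\nu_j(1-\rho_j+\kappa_j)=0,\qquad\sum_j\nu_j\ln\rho_j=\nu_J\ell_J.\tag{9}$$

*Step 2.* Fix a minimizer in (6). We show that it is described by (7) at some point $\ell^*\in(0,\infty)^J$. Define
$$\rho_j=c_j/m_j,\qquad Y_j=\sum_{i\le j}\nu_i\ln\rho_i,\qquad C_j=\sum_{i\le j}\nu_i(1-\rho_i+\lambda_i).$$
Let $\alpha_j=\exp(-Y_j/\tau_j)$ for $0\le j<J$, let $\alpha_J=0$, and let $s_j=C_j+\tau_j(1-\alpha_j)$. Thus $s_0=0$.

The quantity minimized in (6) is
$$\sum_j\nu_j\big(D(c_j,m_j)+\lambda_jm_j\big)+\sum_{j<J}\tau_jD(\gamma_j,\mu_j).$$
The first sum is homogeneous of degree one and smooth near the minimizer. Its gradient in $(\gamma_j,\mu_j)$ is $(Y_j,C_j)$.

For $j<J$, we may add to $(\gamma_j,\mu_j)$ a small multiple of any nonnegative pair $(\gamma,\mu)$. We may also multiply $(\gamma_j,\mu_j)$ by any factor near $1$. Since $D$ is subadditive and homogeneous, the function
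$$\gamma Y_j+\mu C_j+\tau_jD(\gamma,\mu)=\tau_jD(\gamma,\alpha_j\mu)+\mu s_j$$
is therefore nonnegative, and it vanishes at $(\gamma_j,\mu_j)$. Varying $\mu_J$ gives $C_J=0$. Consequently
$$s_j\ge0,\quad\mu_js_j=0,\quad\gamma_j=\alpha_j\mu_j\quad(j<J),\qquad s_J=0,\tag{10}$$
and Euler's identity gives $K=Y_J$. The relation $\gamma_j=\alpha_j\mu_j$ can be written
$$m_j(\rho_j-\alpha_j)=m_{j+1}(\rho_{j+1}-\alpha_j).\tag{11}$$

Set $\ell^*_j=\ln(\rho_j/\alpha_{j-1})$. The definition of $\alpha_j$ gives $\alpha_j=\alpha_{j-1}e^{-\delta_j\ell_j^*}$ for $j<J$, and $K=\nu_J\ell_J^*$. So $\ell_J^*>0$. The two sides of (11) have the signs of $\ell^*_j$ and $\ell^*_{j+1}$, so every $\ell_j^*$ is positive.

From now on $\alpha_j,\rho_j,\kappa_j$, written without an argument, are the values of (7) at $\ell^*$. By (8),
$$s_j-s_{j-1}=\nu_j(\lambda_j-\kappa_j).\tag{12}$$

*Step 3.* Let $u_j=\kappa_jm_j$ and $v_j=\lambda_jm_j$. We show that $v_1\le\dots\le v_J\le1$.

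The inequalities $xe^{-\delta x}\le(1-e^{-\delta x})/\delta\le x$ give $\kappa_j\ge D(\alpha_{j-1},\rho_j)$ for all $j$, and $\kappa_j\le D(\alpha_j,\rho_j)$ for $j<J$. By (11) we have $\alpha_j<\rho_j\le\rho_{j+1}$. By convexity, $D(\alpha,\rho)/(\rho-\alpha)$ increases with $\rho>\alpha$. Using (11) again,
$$u_j\le m_jD(\alpha_j,\rho_j)\le m_{j+1}D(\alpha_j,\rho_{j+1})\le u_{j+1}.$$
Moreover $u_J=m_J(\rho_J-\alpha_{J-1})\le c_J=1$.

If $m_j=m_{j+1}$, then plainly $v_j\le v_{j+1}$. Otherwise $s_j=0$, and (10) and (12) give $\lambda_j\le\kappa_j$ and $\kappa_{j+1}\le\lambda_{j+1}$. Then $v_j\le u_j\le u_{j+1}\le v_{j+1}$. In the same way, $s_J=0$ gives $v_J\le u_J\le1$.

*Step 4.* The function
$$W(\ell)=\nu_J\ell_J-\sum_j\nu_ju_j\ln\frac{\kappa_j(\ell)}{\kappa_j}$$
is convex on $(0,\infty)^J$, and $W(\ell^*)=K$. We claim that $W\ge K$.

By (8), $\nu_iu_i=\tau_{i-1}m_i(\rho_i-\alpha_{i-1})-\tau_im_i(\rho_i-\alpha_i)$. With (11), this telescopes to
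$$\sum_{i>j}\nu_iu_i=\tau_jm_j(\rho_j-\alpha_j).$$
Also $u_jg_j'(\ell_j^*)/g_j(\ell_j^*)=m_j(\rho_j-\alpha_j)$. Hence
$$\partial_jW(\ell^*)=\delta_j\sum_{i>j}\nu_iu_i-\nu_jm_j(\rho_j-\alpha_j)=0\qquad(j<J),$$
and $\partial_JW(\ell^*)=\nu_J(1-m_J\rho_J)=0$. The claim follows from convexity.

*Step 5.* Given the martingales, define $\hat\ell_1,\hat\ell_2,\dots$ successively by $\kappa_j(\hat\ell)=u_jB_j$. This sequence is nonnegative and adapted. By (1),
$$\psi(A_j)\ge A_j\ln\rho_j(\hat\ell)+1-\rho_j(\hat\ell).$$
The identities (9) and the martingale property of $A$ now give
$$\sum_j\nu_jE[\psi(A_j)+u_jB_j]\ge E[A_J\nu_J\hat\ell_J]\ge E[B_J\nu_J\hat\ell_J].$$
Almost surely on $\{B_J>0\}$, all the $B_j$ and $\hat\ell_j$ are positive, and $m_jB_j=\kappa_j(\hat\ell)/\kappa_j$. Furthermore,
$$E[B_j\ln(m_jB_j)]=E[B_J\ln(m_jB_j);\,B_J>0].$$
So if $G_j=E[m_jB_j\ln(e/(m_jB_j))]$, Step 4 yields
$$\sum_j\nu_j\big(E\psi(A_j)+\kappa_jG_j\big)\ge E[B_JW(\hat\ell);\,B_J>0]\ge K\,EB_J.$$

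The assertion to be proved is this inequality with $\lambda_j$ in place of $\kappa_j$. By (12),
$$\sum_j\nu_j(\lambda_j-\kappa_j)G_j=\sum_{j<J}s_j(G_j-G_{j+1}).$$
If $s_j>0$, then $m_j=m_{j+1}$ by (10), and $G_j\ge G_{j+1}$ by Jensen's inequality. The sum is thus nonnegative. ∎

*Proof of Theorem 2.* Let $\bar T=(1-1/(2\sqrt n))ET_n$ and $z_j=\ln Z(\lambda_jn)$. If $\bar T=0$, take the zero cascade. Assume $\bar T>0$. We first show that for all positive weights,
$$K\bar T\le\sum_j\nu_jz_j.\tag{13}$$

Take a sample $x_1,\dots,x_N$ with $N>n$, and let $p=n/N$. Let $F$ consist of the empty set and of the index sets $I$ with $(x_i)_{i\in I}\in V_{|I|}$. For a fixed sample, Lemma 6 and Proposition 7 give
$$K\,E|\sigma|\le\sum_j\nu_j\Big(\ln\sum_{I\in F}(\lambda_jp)^{|I|}+\frac{n^2}N\Big).$$
We average over the sample. The mean of the inner sum is at most $Z(\lambda_jn)$, so the mean of its logarithm is at most $z_j$. On the left, monotonicity and random subsampling show that $ET_l\ge\min(1,l/n)ET_n$ for all $l$. Since $E(n-|X|)_+\le\sqrt n/2$, the average of $E|\sigma|$ is at least $\bar T$. Letting $N\to\infty$ proves (13).

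Let $\mathscr K$ be the set of $y\in\mathbb R^J$ for which some cascade with $c_J=1$ satisfies $R_j+\lambda_jm_j\le y_j$ for all $j$. It is a nonempty closed convex subset of $[0,\infty)^J$, stable under increasing the coordinates. If $z/\bar T\notin\mathscr K$, there is a nonnegative vector $\nu$ with $\nu\cdot z/\bar T<\inf_{y\in\mathscr K}\nu\cdot y$. The inequality persists when a small positive number is added to each $\nu_j$. This contradicts (13). So $z/\bar T\in\mathscr K$, and we multiply the corresponding cascade by $\bar T$. ∎

## 5. Trees of Independent Sets

In this section and in Sect. 7, $\Omega=[0,1]^{\mathbb N}$ carries the product Lebesgue measure, and its coordinates are $\omega_0,\omega_1,\dots$. Our classes are hereditary classes of finite sets, and such a class shatters exactly its own members. Membership will be a Borel condition on tuples, which implies condition (M).

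**Proposition 8.** *Consider a cascade with finite rates, $c_J>0$ and $c_1=m_1$, and let $\varepsilon>0$. If $a$ is large enough and $n\ge(1+\varepsilon)m_1a$, there is a hereditary class of finite subsets of $\{\omega_0\le(1+\varepsilon)m_1a/n\}$ such that $\Pr(T_n\ge\lfloor c_Ja\rfloor)\ge1-\varepsilon$ and, for all $j\le J$ and $\lambda>0$,*
$$\ln Z(\lambda n)\le a\big(R_j+(1+\varepsilon)\lambda m_j\big)+2(j-1)\sqrt a.\tag{14}$$

*Proof.* Note that $0=R_1\le R_2\le\dots\le R_J$. Take a tree with levels $1,\dots,J$, having a single root at level $1$, in which each node of level $j-1$ has
$$\big\lceil\exp\big(a(R_j-R_{j-1})+\sqrt a\big)\big\rceil$$
children. Give each node $w$ its own coordinate $\omega_w$, the root receiving $\omega_0$. To the root attach the set $\{\omega_0\le(1+\varepsilon)m_1a/n\}$. To a node $w$ of level $j$, with parent $w'$, attach
$$S_w=S_{w'}\cap\{\omega_w\le m_j/m_{j-1}\}.$$
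The class consists of all finite subsets of the sets of level $J$.

There are at most $\exp(aR_j+2(j-1)\sqrt a)$ sets of level $j$, each of measure $(1+\varepsilon)m_ja/n$. Every member of the class lies in one of them. The finite subsets of a set $S$ contribute at most $e^{sP(S)}$ to $Z(s)$. This proves (14).

Let $k_j=\lfloor c_ja\rfloor$. By Chebyshev's inequality, the root set contains at least $k_1$ sample points with probability tending to $1$ as $a\to\infty$, uniformly in $n$.

Suppose that, looking only at coordinates of levels below $j$, we have found a node of level $j-1$ and $k_{j-1}$ sample points in its set. The numbers of these points that fall in the sets of its children are conditionally independent and binomial, with parameters $k_{j-1}$ and $m_j/m_{j-1}$. Now $R_j-R_{j-1}$ is $c_{j-1}$ times the relative entropy of the Bernoulli law of parameter $c_j/c_{j-1}$ with respect to that of parameter $m_j/m_{j-1}$. By Stirling's formula, each of these numbers equals $k_j$ with probability at least
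$$\exp\big(-a(R_j-R_{j-1})-O(\ln a)\big).$$
So some child receives $k_j$ points with probability tending to $1$. After $J-1$ steps we obtain a member of the class made of $k_J$ sample points. ∎

*Proof of Theorem 3.* Put in front of the cascade a new level with $c_0=m_0=b$, where $b$ is large. This adds $D(b-c_1,b-m_1)$ to each of the original rates, and that quantity tends to $0$ as $b\to\infty$. Apply Proposition 8 to the longer cascade with $a=a_n$, letting $b\to\infty$ and $\varepsilon\to0$ slowly enough with $n$. ∎

## 6. Power Rates

We prove Theorem 4(i) by finding the right weights for the constraints of Theorem 2.

*Step 1.* We have $f\le1$ on $(t_\beta,\infty)$. Indeed, $f(t)\le1$ is equivalent to
$$\frac{te^t}{(e^t-1)^2}-\frac1{e^t-1}\le\theta.$$
The left side is at most $\chi(t)$, because $t\le2\sinh(t/2)$, and $\chi(t)\le\theta$ for $t>t_\beta$.

Given $t_0\ge t_\beta$, define for $t>t_0$
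$$\rho=\exp\Big(t_0+\int_{t_0}^tf\Big),\quad\alpha=\rho e^{-t},\quad\lambda=\rho-\alpha-\alpha t,\quad m=\lambda^{\theta-1},\quad c=\rho m.\tag{15}$$
Then $(\ln\lambda)'=f+t/(e^t-1-t)>0$. From (2) one checks that $f=(1-\theta)(1-e^{-t})(\ln\lambda)'$. This says that
$$m\,d\rho=-(\rho-\alpha)\,dm,\qquad\text{that is,}\qquad dc=\alpha\,dm.\tag{16}$$
As $t\to\infty$, both $\rho$ and $\lambda$ tend to $\Lambda(t_0)=\exp(t_0+\int_{t_0}^\infty f)$, and $c$ tends to $\Lambda(t_0)^\theta$.

*Step 2.* Take $t_0>t_\beta$, and let
$$\tau(t)=\exp\Big(-\int_{t_0}^t\frac{1-f(x)}x\,dx\Big).$$
This function is non-increasing, and $t\tau(t)$ has a limit $y\in(0,\infty)$. So $\nu=-d\tau$ is a probability measure on $(t_0,\infty)$. Since $\alpha(t_0)=1$ and $\tau\,d\alpha=t\alpha\,d\tau$, differentiation shows that
$$\int_{t_0}^t\ln\rho\,d\nu+\tau(t)\ln\alpha(t)=0,\qquad\int_{t_0}^t(1-\rho+\lambda)\,d\nu+\tau(t)(1-\alpha(t))=0.\tag{17}$$
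Letting $t\to\infty$, we get $\int\ln\rho\,d\nu=y$ and $\int(1-\rho+\lambda)\,d\nu=0$.

Using also (16), we find
$$d\big(\tau m(\rho-\alpha)\big)=\lambda^\theta\,d\tau,\qquad d(ct\tau)=-\tau\lambda\,dm=\beta\tau\,d(\lambda^\theta).$$
The first relation gives $\int\lambda^\theta d\nu=m(t_0)(e^{t_0}-1)$. The second, after an integration by parts, gives $\Lambda(t_0)^\theta y=m(t_0)\,t_0(e^{t_0}+\beta)$. Therefore
$$\frac1{\theta y}\int\lambda^\theta d\nu=\Lambda(t_0)^\theta\,\frac{e^{t_0}-1}{\theta t_0(e^{t_0}+\beta)}\longrightarrow\Lambda_\beta^\theta\qquad(t_0\downarrow t_\beta).\tag{18}$$
When $t_\beta>0$, the last fraction tends to $1$ because $\chi(t_\beta)=\theta$.

*Step 3.* Given $\varepsilon>0$, choose $t_0<t_1<\dots<t_J=\infty$ so that the numbers $\lambda_j=\lambda(t_j)$ satisfy $\lambda_j\le(1+\varepsilon)\lambda_{j-1}$. Consider any cascade of length $J$. For $t\in(t_{j-1},t_j)$, formula (1) gives
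$$\begin{aligned}R_j+\lambda_jm_j\ge{}&\sum_{i\ge j}\big[\gamma_i\ln\rho(t)+\mu_i(1-\rho(t)+\lambda(t))\big]\\&+\sum_{i<j}\big[\gamma_i\ln\alpha(t_i)+\mu_i(1-\alpha(t_i))\big].\end{aligned}$$
Integrate against $\nu$ and sum over $j$. By (17), the coefficients of all the $\mu_i$ vanish, as do those of $\gamma_i$ for $i<J$. We are left with
$$y\,c_J\le\sum_j\nu\big((t_{j-1},t_j)\big)\,(R_j+\lambda_jm_j).\tag{19}$$

Now let $r<r'<r''$. For large $k$, the $k$-th term of $Z(s)$ is at most
$$(r's)^k(e/k)^{k/\theta}\le(r'/r'')^k\exp\big((r''s)^\theta/\theta\big),$$
where we used $(ex/k)^k\le e^x$. Hence $\ln Z(s)\le(r''s)^\theta/\theta+O(1)$ as $s\to\infty$. Applying (19) to the cascade given by Theorem 2, we obtain
$$\limsup_n n^{-\theta}ET_n\le\frac{(1+\varepsilon)(r'')^\theta}{\theta y}\int\lambda^\theta d\nu.$$
Let $\varepsilon\to0$, $r''\downarrow r$ and $t_0\downarrow t_\beta$. By (18), Theorem 4(i) follows. ∎

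## 7. An Example

We construct the class of Theorem 4(ii). Write $\Lambda=\Lambda_\beta$.

*Step 1.* Take $t_0=t_\beta$ in (15). If $\beta>1$, extend the functions to $0<t\le t_\beta$ by
$$\rho=e^t,\quad\alpha=1,\quad\lambda=e^t-1-t,\quad m=M/(e^t-1),\quad c=\rho m,$$
where the constant $M$ makes $m$ continuous. In all cases $\lambda=\rho-\alpha-\alpha t$ and $dc=\alpha\,dm$ on $(0,\infty)$. The function $\lambda$ increases from $0$ to $\Lambda$, and $\rho$ increases from $1$ to $\Lambda$. The functions $m$ and $c$ decrease, and $c\ge\Lambda^\theta$. We claim that
$$\int_0^tm\,d\lambda\le\lambda(t)^\theta/\theta.\tag{20}$$

For $\beta\le1$ this is an equality. Let $\beta>1$. For $t\le t_\beta$ the left side is $Mt$, and there is equality at $t_\beta$ because $\chi(t_\beta)=\theta$. On $(0,t_\beta]$, the logarithmic derivative of $t/\lambda^\theta$ is $(1-\theta/\chi(t))/t\ge0$, so (20) holds there. Beyond $t_\beta$ the two sides have the same derivative.

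*Step 2.* Given $\varepsilon>0$, choose $0<t_1<\dots<t_J<\infty$ such that, with $\lambda_j=\lambda(t_j)$ and $q=\rho(t_1)$,
$$q\le1+\varepsilon,\qquad\lambda_{j+1}\le(1+\varepsilon)\lambda_j,\qquad\Lambda\le(1+\varepsilon)\lambda_J.$$
Consider the cascade $c_j=c(t_j)$, $m_j=q\,m(t_j)$. It has $c_1=m_1$. Since $D$ is subadditive and homogeneous, $R_j\le R(t_j)$, where
$$R(t)=D\big(c(t),q\,m(t)\big)-\int_{t_1}^tD(\alpha,q)\,dm.$$
We have $R(t_1)=0$ and $dR=-\lambda\,dm$. As $m$ decreases,
$$R(t)+\lambda(t)m(t)=\lambda_1m(t_1)+\int_{t_1}^tm\,d\lambda\le\int_0^tm\,d\lambda.$$
So (20) gives
$$R_j+\lambda_jm_j\le(1+\varepsilon)\lambda_j^\theta/\theta.\tag{21}$$

For large $n$, apply Proposition 8 with $a=(rn)^\theta$, and keep only the sets of size at most $\Lambda^\theta a$. Call the resulting class $\mathscr C_{n,\varepsilon}$. It has $T_n\ge\lfloor\Lambda^\theta a\rfloor$ with probability at least $1-\varepsilon$. We claim that for large $n$ it also satisfies
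$$\ln Z(s)\le(1+\varepsilon)^4(rs)^\theta/\theta\qquad\text{for all }s>0.\tag{22}$$

Write $s=\lambda n$. At $\lambda=\lambda_j$, (14) and (21) give (22) with $(1+\varepsilon)^3$ in place of $(1+\varepsilon)^4$. Monotonicity of $Z$ then gives (22) for $\lambda\in[\lambda_1,\lambda_J]$. For $\lambda<\lambda_1$, use (14) with $j=1$, whose right side is proportional to $\lambda$. For $\lambda>\lambda_J$, the restriction on the sizes gives
$$\ln Z(\lambda n)-\ln Z(\lambda_Jn)\le\Lambda^\theta a\ln(\lambda/\lambda_J)\le(1+\varepsilon)\,a\,(\lambda^\theta-\lambda_J^\theta)/\theta.$$
This proves (22).

*Step 3.* Let $\varepsilon_n\to0$ so slowly that, for $n\ge n_0$, the class $\mathscr C_{n,\varepsilon_n}$ has the properties of Step 2 and its members lie in $\{\omega_0\le n^{-(1-\theta)/2}\}$. Let $\mathscr C$ be the union of these classes. Then
$$\liminf_n n^{-\theta}ET_n\ge(\Lambda r)^\theta.\tag{23}$$

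We estimate the function $Z$ of $\mathscr C$ at a large value $s$. The classes with $n>s^{2/(1-\theta)}$ all lie in $\{\omega_0\le1/s\}$, so together they contribute at most $e$. A class with $n\le\sqrt s$ has members of size $O(s^{\theta/2})$, and contributes $\exp(o(s^\theta))$. Each remaining class contributes at most $\exp((1+o(1))(rs)^\theta/\theta)$, by (22). The number of classes of the last two kinds is polynomial in $s$. Hence
$$\ln Z(s)\le(1+o(1))(rs)^\theta/\theta.$$
Take $s=k^{1/\theta}/r$ in the inequality $P^k(V_k)\le k!\,s^{-k}Z(s)$. This gives $r_k\le(1+o(1))\,r(e/k)^\beta$.

Finally, add to $\mathscr C$, for each $k$, all the $k$-point subsets of $\{\omega_0\le r(e/k)^\beta\}$. The class remains hereditary, (23) still holds, and now $r_k\sim r(e/k)^\beta$. By (23) and Theorem 4(i), $ET_n\sim(\Lambda rn)^\theta$. ∎
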